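# How Many Assets Can an Investor Use?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markowitz portfolios can improve as the number of assets $N$ grows past the number of observations $T$. We determine how much any portfolio rule can gain from a large cross-section, and in which markets. Returns are i.i.d. Gaussian. In our benchmark, the mean vector is centered Gaussian with covariance a known multiple of the return covariance $\Sigma$, so an investor who knows $\Sigma$ earns a fixed amount per asset. For every $N\ge T-2$, the best guarantee over all distributions of $\Sigma$ is the earnings of exactly $(T-2)/3$ assets. Suppose instead that the spectrum is given and the eigenvectors are uniformly random. If $N\ge T$ grows in proportion to $T$ and the spectrum converges, the excess over this guarantee is asymptotically $T$ times the free Fisher information of the log sample eigenvalues. For every spectrum and every $N\ge T$, an effective rank determines the usable number of assets, up to universal constants and a factor of four in $T$. We also find the asymptotic minimax value of each asset without the benchmark's assumption on means.

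## 1 Introduction

An investor who knows the mean $\mu$ and covariance $\Sigma$ of $N$ excess returns solves the problem of Markowitz (1952),

$$\max_w\; w'\mu-\tfrac12 w'\Sigma w,$$

and earns the squared Sharpe ratio $\mu'\Sigma^{-1}\mu$. Adding an asset cannot lower this number. An investor with only $T$ observations faces a tradeoff, because each new asset brings a mean and a row of covariances to estimate.

Hellum, Jensen, Kelly, and Malamud (2026), henceforth HJKM, document that the sample Markowitz portfolio peaks near $N=T/2$, collapses at $N=T$, and then improves again. They conclude that the benefit of further assets exceeds their statistical cost, and they attribute this to a high-dimensional factor structure. Their theory covers ridgeless portfolios in markets with uniformly bounded $\Sigma$.

This interpretation raises two questions that the study of particular rules cannot settle. What is an asset worth, net of the smallest possible statistical cost? And what must be true of a market for assets beyond the $T$-th to be valuable?

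We answer both questions for i.i.d. Gaussian returns. Our benchmark draws $\mu$ from $\mathcal N(0,p\Sigma)$, with $p$ known. Every set of $k$ assets then has expected squared Sharpe ratio $kp$, which parallels the linear growth assumed by HJKM. An investor who knew $\Sigma$ would earn the same amount from each asset. We express performance in these units and call it the number of assets that a rule *uses*. We have four results.

First, the best guarantee over all distributions of $\Sigma$ has an exact finite-sample value. The $i$-th asset adds $(T-i)(T-i-1)/(T(T-1))$ units for $i\le T$, and later assets add nothing. The total is $(T-2)/3$. A mixture of Markowitz portfolios on nested sets of assets attains the guarantee for every $\Sigma$, and it does not collapse at $N=T$.

Second, this limit does not come from the Gaussian distribution of $\mu$. Suppose the investor knows only the expected squared Sharpe ratio of the first $k$ assets, for each $k$. We give the minimax contribution of each asset in closed form. The total error is $O(T^{-1/2})$, uniformly in $N$, when the expected squared Sharpe ratio of the first $T+1$ assets is bounded.

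Third, in the benchmark we compute how far a given spectrum lets the investor exceed the guarantee. If the eigenvectors are uniformly random, the eigenvalue distribution converges, and $N/T\to c$, then

$$\frac{\text{usable assets}}{T}\;\longrightarrow\;\frac{1-(1-c)_+^3}{3}+\frac{4\pi^2}{3}\int\rho(y)^3\,dy ,$$

where $\rho$ is the limiting density of the log sample eigenvalues. The first term is the guarantee. The second is large when the sample eigenvalues crowd together.

Fourth, we remove the restrictions on the spectrum and allow any $N\ge T$. Up to universal constants, the usable number of assets lies between $T+r_{\lfloor T/2\rfloor}$ and $T+r_{2T}$. Here $r_k$ is the effective rank of $\Sigma$ after its $k$ largest eigenvalues are deleted. Using many more than $T$ assets therefore requires a long, nearly flat tail of eigenvalues.

### 1.1 Literature Review

Most theory in this area evaluates specified rules. Kan and Zhou (2007) give the finite-sample performance of plug-in portfolios. Lassance, Vanderveken, and Vrins (2025) choose the best number of assets for such rules. Lu, Yang, and Zhang (2024), Didisheim et al. (2024), Chang et al. (2026), and HJKM study ridge and ridgeless portfolios when $N>T$. In regression, Chen, Jiang, and Zhang (2026) show that model averaging can suppress the interpolation peak.

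The closest bound for all rules is that of Da, Nagel, and Xiu (2024). They work in a factor model where the difficulty lies in learning alphas. We follow them in bounding every rule by a Bayesian investor, but our difficulty lies in an unrestricted covariance matrix. Chen, Kelly, and Malamud (2025) derive related limits for prediction.

Our third result builds on nonlinear shrinkage. Ledoit and Péché (2011) found the optimal shrinkage function, and Ledoit and Wolf (2017) applied it to portfolios. Kelly et al. (2023) optimize spectral shrinkage for portfolio performance. Ding, Li, and Yang (2024) prove convergence of individual shrinkers for bounded, regular spectra with $c\ne1$. We allow unbounded spectra and $c=1$, and we split the optimal value into a minimax term and the free Fisher information of Voiculescu (1993).

We borrow several other ideas:

- The prior on $\mu$ is in the spirit of Pástor and Stambaugh (2000), and the reduction to covariance estimation follows Efron and Morris (1976).
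- Minimax arguments based on triangular matrices go back to Kiefer (1957) and James and Stein (1961).
- Matching a linear rule with a Gaussian prior is the method of Pinsker (1980).
- The ranks $r_k$ are those that Bartlett et al. (2020) use for minimum-norm regression.
- Bounding eigenvector overlaps by a product of two resolvents is a device used by Cipolloni, Erdős, and Schröder (2021).

## 2 The Usable Number of Assets

### 2.1 Markets and Methods

Throughout, $T\ge8$. A *market* is a pair $(\mu,\Sigma)$ with $\Sigma$ positive definite. It may be random, as when assets are sampled from a larger universe, and we require $E[\mu'\Sigma^{-1}\mu]<\infty$. Given the market, returns $R_1,\dots,R_T$ are independent $\mathcal N(\mu,\Sigma)$. We write $\hat\mu$ and $\hat\Sigma$ for the sample moments, with divisor $T$.

A *rule* is any measurable function $w$ of the sample with values in $\mathbb R^N$. Its performance is

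$$SR^2(w)=\frac{(E[w'\mu])_+^2}{E[w'\Sigma w]}=\sup_{s\ge0}E\big[2s\,w'\mu-s^2w'\Sigma w\big].\tag{1}$$

Expectations cover both the sample and the market. The ratio is zero if its denominator is zero or infinite. Thus (1) is twice expected utility at the best constant leverage. Since $\mathrm{Var}(w'R_{T+1})\ge E[w'\Sigma w]$, our upper bounds also hold with the unconditional variance in the denominator.

All results except Theorem 2 use the following benchmark.

**Assumption 1.** *Given $\Sigma$, we have $\mu\sim\mathcal N(0,p\Sigma)$, where $p>0$ is known.*

Define the number of assets used by $w$ as

$$n(w)=SR^2(w)/v,\qquad v=\frac{p^2}{p+1/T}.$$

Apply to $(R_1,\dots,R_T)$ a fixed orthogonal $T\times T$ matrix whose last row is constant. Call the first $T-1$ resulting vectors $Z_1,\dots,Z_{T-1}$, and put $Z_T=\hat\mu/\sqrt{p+1/T}$. Let $Z$ have rows $Z_t'$, and let

$$S=Z'Z/T=\hat\Sigma+Z_TZ_T'/T .$$

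Lemma 1 in the Appendix shows that, given $\Sigma$, the $Z_t$ are i.i.d. $\mathcal N(0,\Sigma)$, and that

$$n(w)=\frac{(E[w'Z_T])_+^2}{E[w'\Sigma w]}.\tag{2}$$

An investor who knows $\Sigma$ holds $\Sigma^{-1}Z_T$ and uses exactly $N$ assets.

### 2.2 The Sample Markowitz Portfolio

A subscript $[k]$ denotes restriction to the first $k$ assets. Portfolios of these assets are padded with zeros. Put $\theta_k^2=\mu_{[k]}'\Sigma_{[k]}^{-1}\mu_{[k]}$. For $k\le T-5$, the unbiased sample Markowitz portfolio is

$$x_k=(T-k-2)\,(T\hat\Sigma_{[k]})^{-1}\hat\mu_{[k]},\qquad x_0=0 .$$

In every market (Kan and Zhou, 2007),

$$E[x_k'\mu]=E\theta_k^2,\qquad E[x_k'\Sigma x_k]=\kappa_k\Big(E\theta_k^2+\frac kT\Big),\qquad \kappa_k=\frac{(T-2)(T-k-2)}{(T-k-1)(T-k-4)}.\tag{3}$$

Under Assumption 1, $n(x_N)=N/\kappa_N\approx N(1-N/T)$. This is the hump described by HJKM. Its height is about $T/4$.

### 2.3 Markets with a Given Spectrum

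For a fixed $\Sigma$, let $n(\Sigma)$ be the maximum of $n(w)$ over all rules when the covariance is $O\Sigma O'$ and $O$ is a uniformly random orthogonal matrix. The investor knows the eigenvalues but must learn the eigenvectors.

By Lemma 1, $n(\Sigma)$ is also the best performance at $\Sigma$ itself among rules that commute with rotations of the assets. This class includes the pseudo-inverse, ridge, principal component, and nonlinear shrinkage versions of the Markowitz portfolio.

## 3 Theory

### 3.1 Arbitrary Covariances

Let $M_k=(TS_{[k]})^{-1}Z_{T,[k]}$ for $1\le k\le T-2$, and $M_0=0$. By the Sherman–Morrison formula, $M_k$ is a positive multiple of the sample Markowitz portfolio of the first $k$ assets. Define

$$w^{\rm nest}=\sum_{i=1}^{\min(N,T-2)}\gamma_i\,(M_i-M_{i-1}),\qquad \gamma_i=\frac{(T-i)(T-i-1)}{T-1}.$$

When $N\ge T-2$, this rule holds each $M_k$ with weight proportional to $T-k-1$.

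**Theorem 1 (One-Third Law).** *Suppose Assumption 1 holds, and let*

$$n^*=\sum_{i=1}^{\min(N,T-2)}\frac{(T-i)(T-i-1)}{T(T-1)} .$$

*(a) For every $\Sigma$, fixed or random, $n(w^{\rm nest})=n^*$.*

*(b) For every $\varepsilon>0$, there is a compactly supported distribution of $\Sigma$ under which every rule has $n(w)\le n^*+\varepsilon$.*

*Consequently $\sup_w\inf_\Sigma E[2w'\mu-w'\Sigma w]=v\,n^*$. For all $N\ge T-2$,*

$$n^*=\frac{T-2}{3}.$$

### 3.2 The Role of Expected Returns

We now drop Assumption 1. Fix numbers $p_1,\dots,p_N\ge0$, and set $q_k=p_1+\dots+p_k$. Let $\mathcal P$ contain all distributions of $(\mu,\Sigma)$, including degenerate ones, with $E\theta_k^2=q_k$ for every $k$. Define

$$w^{\mathcal P}=\sum_{i=1}^{\min(N,T-5)}\frac{p_i}{D_i}(x_i-x_{i-1}),\qquad D_i=\kappa_i\Big(q_i+\frac iT\Big)-\kappa_{i-1}\Big(q_{i-1}+\frac{i-1}T\Big).$$

**Theorem 2 (Value of an Asset).** *Let $q=q_{\min(N,T+1)}$ and*

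$$V=\sum_{i=1}^{\min(N,T)}p_i\cdot\frac{T-i}{T}\cdot\frac{(T-i)p_i}{(T-i)p_i+1+q_{i-1}}.\tag{4}$$

*(a) Under every distribution in $\mathcal P$,*

$$SR^2(w^{\mathcal P})=\sum_{i=1}^{\min(N,T-5)}\frac{p_i^2}{D_i}\;\ge\;V-\frac{4q}{T}.$$

*(b) For every $\varepsilon>0$, there is a distribution in $\mathcal P$ under which every rule satisfies*

$$SR^2(w)\le V+4q\sqrt{(1+q)/T}+\varepsilon .$$

The bound in (b) does not depend on $p_i$ for $i>T+1$, however large these numbers are.

### 3.3 The Role of the Spectrum

Suppose $N/T\to c\in(0,\infty)$ and the eigenvalue distribution of $\Sigma$ converges weakly to a probability measure $H$ on $(0,\infty)$. We place no bound on $\|\Sigma\|$, so pervasive factors are allowed.

The eigenvalue distribution of the $T\times T$ matrix $ZZ'/T$ then converges to a law with a continuous density $f$ on $(0,\infty)$. Let $\rho(y)=e^yf(e^y)$ be the corresponding density of log eigenvalues. Its mass is $\min(c,1)$.

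**Theorem 3 (Complexity Premium).** *Under these conditions and Assumption 1,*

$$\frac{n(\Sigma)}{T}\;\longrightarrow\;\frac{1-(1-c)_+^3}{3}+\frac{4\pi^2}{3}\int_{\mathbb R}\rho(y)^3\,dy .\tag{5}$$

*The first term is $\lim n^*/T$. If $H$ makes log eigenvalues uniform on an interval of length $L$, the second term is at most $4\pi^2c^2/(3L^2)$.*

For $c\ge1$, the second term is the free Fisher information of $\rho$, normalized to equal one for the standard semicircle law. For example, when $\Sigma=I$ and $c=1$, the Marchenko–Pastur density gives $\int\rho^3=1/(2\pi^2)$. The limit is then $1/3+2/3=1$, as it must be when $\Sigma$ is known.

### 3.4 Arbitrarily Many Assets

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\Sigma$. Define

$$r_k=\frac{\big(\sum_{j>k}\lambda_j\big)^2}{\sum_{j>k}\lambda_j^2}\quad\text{for }k<N,\qquad r_k=0\quad\text{for }k\ge N .$$

**Theorem 4 (When More Assets Help).** *Suppose Assumption 1 holds.*

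*(a) There are universal constants $C_1,C_2>0$ such that, for all $N\ge T$ and every $\Sigma$,*

$$C_1\big(T+r_{\lfloor T/2\rfloor}\big)\;\le\;n(\Sigma)\;\le\;C_2\big(T+r_{2T}\big).$$

*(b) Suppose that $T\to\infty$, $r_{2T}/T\to\infty$, and $r_k/r_{2T}\to1$ for some $k=o(T)$. Then $n(\Sigma)/r_{2T}\to1$.*

The upper bound at sample size $T$ has the same order as the lower bound at sample size $4T$. The term $r_k$ is earned by a simple rule: discard the largest and smallest principal components of $S$, and project $\hat\mu$ on the rest.

### 3.5 Economic Interpretation

Formula (4) separates the benefit of an asset from its two statistical costs. The first factor is the asset's contribution to the population squared Sharpe ratio. The second is the loss from estimating its hedge against the earlier assets. The third is the reliability of its estimated alpha, which falls as the hedging assets become more numerous or more profitable.

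At the optimum, no asset makes a negative contribution, so the collapse at $N=T$ is avoidable. In the benchmark, mixing portfolios of different sizes raises the guarantee from about $T/4$ assets to about $T/3$. With $T=12$, the main sample size in HJKM, the best $x_k$ uses $28/15$ assets and the nested rule uses $10/3$.

Gains beyond this level depend on the market. By Theorem 3, for each $c\ge 1$ there are uniformly bounded spectra whose limit is arbitrarily close to $1/3$. No rule that commutes with rotations does better in those markets, whatever its implicit regularization.

Theorem 4 identifies the markets in which gains continue. Suppose $\Sigma=BB'+\sigma^2I$ has $o(T)$ factors of any strength. Then $n(\Sigma)\sim N$ as $T$ and $N/T$ grow. Suppose instead that $\lambda_j=j^{-a}$ with $a>1$, so that there are arbitrarily many factors of decaying strength. Then $r_{2T}=O(T)$, and $n(\Sigma)=O(T)$ for every $N$. In the benchmark, gains that persist as $N/T$ grows therefore indicate many residual risks of comparable size. They are consistent with a covariance matrix that has a single factor.

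Finally, HJKM's large-$c$ expression for the squared Sharpe ratio is $\|\mu\|^4/(T^{-1}\mathrm{tr}\,\Sigma^2+\mu'\Sigma\mu)$. Replacing its quadratic forms by their means under Assumption 1 gives $v\,r_0$. One pervasive factor keeps $r_0$ bounded. Under the conditions of Theorem 4(b), the optimal value is asymptotically $v\,r_k$, with the leading factors deleted.

## 4 Conclusion

In our Gaussian benchmark, $T$ observations guarantee the use of $(T-2)/3$ assets from any universe of at least $T-2$. In proportional limits, the premium over the guarantee measures the crowding of log sample eigenvalues. In much larger cross-sections, it is governed by the effective rank of residual risk.

Our rules take the signal strengths $p$ or $p_i$ as given, and the rule attaining (5) uses the limiting spectrum. We have not treated non-Gaussian or time-varying returns, portfolio constraints, or the minimum variance objective.

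# Appendix

## A Proofs

### A.1 Reduction to a Covariance Problem

Let $a_1>a_2>\cdots$ be the $\min(N,T)$ positive eigenvalues of $S$, with unit eigenvectors $u_j$.

**Lemma 1.** *Suppose Assumption 1 holds.*

*(i) Given $\Sigma$, the $Z_t$ are i.i.d. $\mathcal N(0,\Sigma)$, and (2) holds.*

*(ii) If $w=PZ_T$, where $P$ is a symmetric matrix depending only on $S$, then $E[w'Z_T]=E\,\mathrm{tr}(PS)$ and $E[w'\Sigma w]=E\,\mathrm{tr}(P\Sigma PS)$, whenever the expectations exist.*

*(iii) The value $n(\Sigma)$ is attained by a rule that commutes with rotations and lies in the span of $Z_1,\dots,Z_T$. Moreover,*

$$n(\Sigma)\le E\sum_j\frac{a_j}{u_j'\Sigma u_j}.\tag{6}$$

**Proof.** Given $\Sigma$, the vectors $Z_1,\dots,Z_{T-1}$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $(\mu,\hat\mu)$. Also $\hat\mu\sim\mathcal N(0,(p+1/T)\Sigma)$. Gaussian conditioning gives $E[\mu\mid\Sigma,Z]=\sqrt v\,Z_T$, which proves (i). Part (ii) follows from exchangeability of the $Z_t$.

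For (iii), let $\bar\Sigma=E[O\Sigma O'\mid Z]$. The conditional mean of the objective is $2w'Z_T-w'\bar\Sigma w$, so $\bar\Sigma^{-1}Z_T$ is optimal. By Bayes' formula, $\bar\Sigma$ is a function of $S$, and $\bar\Sigma(USU')=U\bar\Sigma(S)U'$ for orthogonal $U$. Taking $U=I-2u_ju_j'$ shows that $u_j$ is an eigenvector of $\bar\Sigma$. The optimal rule therefore has the stated properties, and its value is $E\sum_ja_j/(u_j'\bar\Sigma u_j)$. Jensen's inequality gives (6). Finally, the right side of (6) and the performance of any rule that commutes with rotations are unchanged when $\Sigma$ is rotated. ∎

### A.2 Proof of Theorem 1

**Part (a).** Regress column $i$ of $Z$ on the matrix $X$ of earlier columns, without an intercept. Write the residual as $\hat\epsilon_i=Z\hat h_i$, where $\hat h_i$ is one unit of asset $i$ minus its fitted hedge. Block inversion gives

$$d_i:=M_i-M_{i-1}=\hat h_i\,\hat\epsilon_{iT}/\|\hat\epsilon_i\|^2 .$$

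Permuting the rows of $Z$ leaves $\hat h_i$ unchanged. Hence

$$E[d_i'Z_T]=\frac1T,\qquad E[d_i'\Sigma d_j]=\frac1T\,E\left[\hat h_i'\Sigma\hat h_j\,\frac{\hat\epsilon_i'\hat\epsilon_j}{\|\hat\epsilon_i\|^2\|\hat\epsilon_j\|^2}\right].$$

Let $\sigma_i^2$ be the population residual variance. Given $X$ and $\Sigma$, we have $\|\hat\epsilon_i\|^2\sim\sigma_i^2\chi^2_{T-i+1}$, independently of $\hat h_i$. The conditional mean of $\hat h_i'\Sigma\hat h_i$ is $\sigma_i^2\{1+\mathrm{tr}((X'X)^{-1}\Sigma_{[i-1]})\}$. The inverse Wishart mean is $E[(X'X)^{-1}\mid\Sigma]=\Sigma_{[i-1]}^{-1}/(T-i)$. Thus, for $i\le T-2$,

$$E\frac{\hat h_i'\Sigma\hat h_i}{\|\hat\epsilon_i\|^2}=\Big(1+\frac{i-1}{T-i}\Big)\frac1{T-i-1}=\frac1{\gamma_i}.\tag{7}$$

The cross terms are integrable by Cauchy–Schwarz. They vanish because $\hat\epsilon_i'\hat\epsilon_j=0$ for $i\ne j$. So both expectations in (2) equal $\sum_i\gamma_i/T=n^*$.

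**Part (b).** Let $\mathbb L$ be the group of $N\times N$ lower triangular matrices with positive diagonal. It is solvable, hence amenable (Bondar and Milnes, 1981). This gives compactly supported probability measures $\pi_r$ on $\mathbb L$ with the following property. If $L\sim\pi_r$, then for each fixed $\ell\in\mathbb L$, the total variation distance between the laws of $L\ell$ and $L$ tends to zero as $r\to\infty$.

Take $\Sigma=LL'$ and $Z=GL'$, where $G$ is an independent $T\times N$ standard Gaussian matrix. Let $K=\min(N,T)$. Gram–Schmidt gives $G=Y\ell_0'$. Here $Y$ is $T\times K$ with orthonormal columns, and $\ell_0$ is $N\times K$ and lower trapezoidal with positive diagonal. Rotation invariance of $G$ makes $Y$ uniform and independent of $\ell_0$.

Append the last $N-K$ columns of the identity to $\ell_0$, obtaining $\ell\in\mathbb L$. Let $y_t\in\mathbb R^N$ be row $t$ of $Y$, padded with zeros. Then $Z_t=L\ell y_t$.

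Let the investor observe $(L\ell,Y)$, which determines the sample. With $a=(L\ell)'w$ and $\Omega=(\ell'\ell)^{-1}$,

$$2w'Z_T-w'\Sigma w=2a'y_T-a'\Omega a .$$

Put $\bar\Omega=E[\Omega\mid L\ell]$, which is finite because $\pi_r$ has compact support. Maximize over $a$ and use $E[y_Ty_T']=\mathrm{diag}(I_K,0)/T$. Every rule then satisfies

$$n(w)\le\frac1T\sum_{i\le K}E(\bar\Omega^{-1})_{ii}.\tag{8}$$

For $b>0$, let $\Omega^b=\Omega\min(1,b/\|\Omega\|)$. By dominated convergence, the law of $(L\ell,\ell)$ approaches $\pi_r\otimes\mathrm{law}(\ell)$ in total variation. Therefore

$$\bar\Omega\succeq E[\Omega^b\mid L\ell]\to E\Omega^b\quad\text{in probability.}$$

Convexity of matrix inversion gives $(\bar\Omega^{-1})_{ii}\le E[(\ell'\ell)_{ii}\mid L\ell]$, so these variables are uniformly integrable. Changing the signs of columns of $G$ by a diagonal matrix $D$ replaces $\Omega^b$ by $D\Omega^bD$. Hence $E\Omega^b$ is diagonal.

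Let $r\to\infty$ and then $b\to\infty$. The limit superior of (8) is at most $T^{-1}\sum_{i\le K}1/E\Omega_{ii}$.

For $i\le K$, column $i$ of $(\ell')^{-1}$ is $\hat h_i/\|\hat\epsilon_i\|$, computed from $G$. By (7), $E\Omega_{ii}=1/\gamma_i$ for $i\le T-2$. For $i\in\{T-1,T\}$ the mean is infinite, because $\Omega_{ii}\ge1/\|\hat\epsilon_i\|^2$ and the denominator is $\chi^2_2$ or $\chi_1^2$. The bound is thus $n^*$.

The minimax identity follows from (b) and from applying (a) to $\sqrt v\,w^{\rm nest}$. The closed form follows from $\sum_{j=1}^{T-1}j(j-1)=T(T-1)(T-2)/3$. ∎

### A.3 Proof of Theorem 2

Every market has a recursive representation

$$R_{t,i}=\alpha_i+\beta_i'R_{t,[i-1]}+\sigma_i\epsilon_{t,i},$$

with independent standard normal errors. Let $h_i=e_i-\beta_i$, where $e_i$ is the $i$-th coordinate vector. Then $h_i'\mu=\alpha_i$, the portfolio $h_i$ is uncorrelated with earlier assets, and $\theta_k^2=\sum_{i\le k}\alpha_i^2/\sigma_i^2$. Define

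$$\phi_i(m)=\frac{m^2p_i^2}{T(mp_i+1+q_{i-1})}\quad(m\ge0),\qquad \phi_i(m)=0\quad(m<0).$$

This function is nondecreasing with Lipschitz constant $p_i/T$, and $V=\sum_i\phi_i(T-i)$.

**Part (a).** Let $\hat\alpha_i$, $\hat\beta_i$, and $RSS_i$ come from least squares with an intercept. Put $\zeta=(T\hat\Sigma_{[i-1]})^{-1}\hat\mu_{[i-1]}$. Block inversion gives

$$d_i:=x_i-x_{i-1}=\frac{T-i-2}{RSS_i}\,\hat\alpha_i(e_i-\hat\beta_i)-\zeta .$$

Condition on the market and the returns of earlier assets. Then $RSS_i\sim\sigma_i^2\chi^2_{T-i}$ is independent of $(\hat\alpha_i,\hat\beta_i)$, and $\mathrm{Cov}(\hat\beta_i,\hat\alpha_i)=-\sigma_i^2\zeta$. The conditional mean of $d_i$ is therefore $\alpha_ih_i/\sigma_i^2$. It follows that $E[d_i'\Sigma d_j]=0$ for $j<i$.

By (3), $E[d_i'\mu]=p_i$ and $E[d_i'\Sigma d_i]=D_i$. This proves the equality in (a).

For the inequality, write

$$\kappa_i=\frac{T-2}{3}\Big(\frac1{T-i-1}+\frac2{T-i-4}\Big).$$

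With $m=T-i-4$, we get $\kappa_i\le T/m$ and $0\le\kappa_i-\kappa_{i-1}\le T/m^2$. Hence

$$D_i=\kappa_i\Big(p_i+\frac1T\Big)+(\kappa_i-\kappa_{i-1})\Big(q_{i-1}+\frac{i-1}T\Big)\le\frac T{m^2}(mp_i+1+q_{i-1}).$$

So $SR^2(w^{\mathcal P})\ge\sum_i\phi_i(T-i-4)\ge V-4q/T$.

**Part (b).** *Step 1: the prior.* Put $\delta=\frac12\sqrt{(1+q)/(T+1)}$ and $s_i=\min(p_i,\delta)$. Set $\sigma_i=1$, and draw independently

$$\alpha_i\sim\mathcal N\big(\sqrt{p_i-s_i},\,s_i\big),\qquad \beta_i\sim\mathcal N(0,\tau_iI).$$

This distribution belongs to $\mathcal P$ for all $\tau_i>0$. The likelihood factors across assets, so the pairs $(\alpha_i,\beta_i)$ remain independent given the sample.

Use bars for posterior means, and let $C_i$ be the posterior covariance of $\beta_i$. Since $\bar h_i=h_i+(\beta_i-\bar\beta_i)$, posterior independence gives

$$\bar h_i'\bar\mu=\bar\alpha_i,\qquad \bar h_i'\bar\Sigma\bar h_j=0\ \ (j<i),\qquad \bar h_i'\bar\Sigma\bar h_i=1+\mathrm{tr}(C_i\bar\Sigma_{[i-1]}).$$

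Every rule therefore satisfies

$$SR^2(w)\le E[\bar\mu'\bar\Sigma^{-1}\bar\mu]=\sum_iE\frac{\bar\alpha_i^2}{1+\mathrm{tr}(C_i\bar\Sigma_{[i-1]})}\le\sum_iE\frac{\bar\alpha_i^2}{1+\mathrm{tr}(C_i\Sigma_{[i-1]})}.\tag{9}$$

The last step is Jensen's inequality.

*Step 2: diffuse hedges.* Fix $i$, put $k=i-1$, and let $X$ be the $T\times k$ matrix of earlier returns. Let $Q_\tau=\mathbf 1'(I+\tau_iXX')^{-1}\mathbf 1$. Gaussian regression gives $C_i\succeq(X'X+I/\tau_i)^{-1}$. Given $X$ and the earlier parameters, the mean of $\bar\alpha_i^2$ is $p_i$ minus the posterior variance of $\alpha_i$. This equals $f_i(Q_\tau)$, where

$$f_i(x)=p_i-\frac{s_i}{1+s_ix}.$$

The function $f_i$ is concave and nondecreasing, with values in $[0,p_i]$.

Let $\tau_i\to\infty$ with the earlier $\tau_j$ fixed. If $k>T$, then $X'X$ is singular and the $i$-th term of (9) tends to zero. If $k\le T$, its limit superior is at most

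$$b_i=E\frac{f_i(Q)}{1+\mathrm{tr}((X'X)^{-1}\Sigma_{[k]})},$$

where $Q$ is the squared distance from $\mathbf 1$ to the column space of $X$.

*Step 3: bounding $b_i$.* Put $m=T-k$. We show that

$$b_i\le\frac{m+1}{T}\,f_i\Big(\frac{(1+\eta)m}{1+q_k}\Big),\qquad \eta=4\delta+\frac2T.\tag{10}$$

This is immediate for $k=0$. For $k\ge1$, condition on the earlier parameters. Both $Q$ and the trace are invariant under a change of basis of the $k$ assets. We may thus take the rows of $X$ to be $\mathcal N(\theta_ke_1,I)$.

Let $X_1$ be the first column. Project the other columns on $X_1^\perp$, obtaining a standard Gaussian $(T-1)\times(k-1)$ matrix $B$. The variable $Q$ depends on $X_1$ and the span of $B$, so it is independent of $B'B$. Moreover,

$$\mathrm{tr}(X'X)^{-1}\ge\mathrm{tr}(B'B)^{-1}=\sum_{j=1}^{k-1}1/W_j,$$

where each $W_j$ is $\chi^2_{m+1}$. Concavity of the harmonic mean gives $E(1+\sum_j1/W_j)^{-1}\le(m+1)/T$. Hence $b_i\le\frac{m+1}Tf_i(EQ)$.

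The span of $B$ is uniform, so

$$E[Q\mid X_1]=\frac{m}{T-1}\Big(T-\frac{(\mathbf 1'X_1)^2}{\|X_1\|^2}\Big).$$

The variable $(\mathbf 1'X_1)^2/T$ is distributed as $\chi^2_{1+2J}$, where $J$ is Poisson with mean $T\theta_k^2/2$. The remainder of $\|X_1\|^2$ is an independent $\chi^2_{T-1}$. The mean of a beta variable now gives $EQ=m\,E(1+U)^{-1}$, with $U=2J/T$. Here $EU=q_k$, and

$$\mathrm{Var}\,U=\mathrm{Var}\,\theta_k^2+2q_k/T\le4\sum_{j\le k}p_js_j+2q_k/T\le\eta q_k .$$

For $u\ge0$,

$$\frac1{1+u}\le\frac1{1+q_k}-\frac{u-q_k}{(1+q_k)^2}+\frac{(u-q_k)^2}{(1+q_k)^2}.$$

Thus $EQ\le(1+\eta)m/(1+q_k)$, which proves (10).

*Step 4: summation.* If $p_i\le\delta$, then $f_i(x)=p_i^2x/(1+p_ix)$, and (10) gives $b_i\le\phi_i((1+\eta)(m+1))$. If $p_i>\delta$, then $\phi_i(x)\ge(p_i/T)(x-(1+q)/\delta)$, so

$$b_i\le(m+1)p_i/T\le\phi_i\big(m+1+(1+q)/\delta\big).$$

In both cases $b_i\le\phi_i(T-i+\Delta)$, where

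$$\Delta=5+2\sqrt{(1+q)(T+1)}\le4\sqrt{(1+q)T}.$$

Hence $\sum_{i\le T+1}b_i\le V+q\Delta/T$. Choose $\tau_2,\tau_3,\dots$ successively so that each term of (9) exceeds its limiting bound by at most $\varepsilon/N$. ∎

### A.4 Proof of Theorem 3

We use the following results of Silverstein (1995) and Silverstein and Choi (1995). The eigenvalue distribution of $ZZ'/T$ converges almost surely to a law $F$ with $F(\{0\})=(1-c)_+$. On the upper half-plane, $m(z)=\int(x-z)^{-1}dF(x)$ satisfies

$$z=-\frac1m+c\int\frac{t}{1+tm}\,dH(t).\tag{11}$$

The function $m$ extends continuously to $(0,\infty)$, where $F$ has density $f=\mathrm{Im}\,m/\pi$.

Take $\Sigma$ diagonal and $Z=G\Sigma^{1/2}$, with $G$ standard Gaussian. For $z\notin[0,\infty)$, put

$$K(z)=\Sigma^{1/2}(S-z)^{-1}\Sigma^{1/2}.$$

**Step 1: moment bounds.** Split the coordinates into those of the $k=\min(N,\lfloor T/2\rfloor)$ largest eigenvalues and the rest. Write $G=(G_1,G_2)$ accordingly. By tightness, the remaining eigenvalues are bounded by some $b$ for all large $T$.

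Let $s_+=\|G\|/\sqrt T$, and let $s_-$ be the least singular value of $G_1/\sqrt T$. We use the Gaussian tail bounds

$$P\big(\|G\|>\sqrt N+\sqrt T+t\big)\le e^{-t^2/2},\qquad P\Big(\|G_1^+\|\ge\frac{te\sqrt T}{T-k+1}\Big)\le t^{-(T-k+1)},$$

valid for $t\ge1$ and $T-k\ge4$ (Halko, Martinsson, and Tropp, 2011, Section 10). They show that each moment of $s_+$ and $1/s_-$ is bounded for large $T$.

For a unit vector $x=(x_1,x_2)$, let $A=x'(G'G/T+\Sigma^{-1})x$. Then $\|x_2\|^2\le bA$ and $s_-\|x_1\|\le\sqrt A+s_+\|x_2\|$. Since $K(-1)=(G'G/T+\Sigma^{-1})^{-1}$, this gives

$$\|K(-1)\|\le b+(1+s_+\sqrt b)^2/s_-^2 .$$

Also $\|K(z)\|\le\|K(-1)\|\sup_{a\ge0}(a+1)/|a-z|$. So each moment of $\|K(z)\|$ is bounded, locally uniformly in $z$.

**Step 2: two trace limits.** Write $m_i=m(z_i)$. We claim that

$$\frac1TE\,\mathrm{tr}K(z)\to-1-\frac1{zm(z)},\tag{12}$$

$$\frac1TE\,\mathrm{tr}\,K(z_1)K(z_2)\to\frac1{z_1z_2m_1^2m_2^2}\Big(\frac{m_1-m_2}{z_1-z_2}-m_1m_2\Big).\tag{13}$$

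By Step 1 and Vitali's theorem, it suffices to treat distinct negative arguments. Convergence is then locally uniform off $[0,\infty)$.

Append to $G$ two independent standard Gaussian rows $g_a,g_b$, and enlarge $Z$ to $\tilde Z$ accordingly. Let $\Gamma(z)=(\tilde Z\tilde Z'/T-z)^{-1}$. By the Schur complement formula, its block on the new rows is

$$-z^{-1}(I_2+Q)^{-1},\qquad Q=(g_a,g_b)'K(z)(g_a,g_b)/T\succeq0 .$$

Step 1 gives $Q=T^{-1}\mathrm{tr}K(z)\,I_2+O(T^{-1/2})$ in $L^4$. Thus $E|\Gamma_{aa}-\Gamma_{bb}|\to0$. By exchangeability, $\Gamma_{aa}$ differs from the average diagonal entry by $o(1)$ in $L^1$. Hence $\Gamma_{aa}\to m(z)$ in probability. It follows that $T^{-1}\mathrm{tr}K(z)\to-1-1/(zm)$ in probability, and Step 1 yields (12).

Next, $\Gamma_{ab}=Q_{ab}/(z\det(I_2+Q))$. The determinant is at least one and converges in probability to $(zm)^{-2}$. Therefore

$$\sqrt T\,\Gamma_{ab}=zm^2\sqrt T\,Q_{ab}+o(1)\quad\text{in }L^2 .$$

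The resolvent identity and exchangeability give

$$E\frac{\Gamma_{aa}(z_1)-\Gamma_{aa}(z_2)}{z_1-z_2}=E[\Gamma_{aa}(z_1)\Gamma_{aa}(z_2)]+(T+1)E[\Gamma_{ab}(z_1)\Gamma_{ab}(z_2)].$$

Since $E[Q_{ab}(z_1)Q_{ab}(z_2)]=T^{-2}E\,\mathrm{tr}\,K(z_1)K(z_2)$, we obtain (13).

**Step 3: the risk of sample eigenvectors.** Let $\omega_j=u_j'\Sigma u_j$. On the open set $\mathcal U=\{x>0:f(x)>0\}$, define the Ledoit–Péché function $\xi(x)=1/(x|m(x)|^2)$. Let $\varphi\ge0$ be continuous with compact support in $\mathcal U$.

The left side of (12) is the Stieltjes transform of a positive measure whose restriction to $(0,\infty)$ is $T^{-1}E\sum_j\omega_j\delta_{a_j}$. Stieltjes inversion gives

$$\frac1TE\sum_j\varphi(a_j)\omega_j\to\int\varphi\,\xi f .\tag{14}$$

For $z=x+i\eta$, put $\mathrm{Im}K=(K(z)-K(\bar z))/(2i)$. Expand in the eigenbasis of $S$ and drop the nonnegative off-diagonal terms:

$$\frac{2\eta}{\pi}\mathrm{tr}(\mathrm{Im}K)^2\ge\sum_j\omega_j^2\,\frac{2\eta^3}{\pi((a_j-x)^2+\eta^2)^2}.\tag{15}$$

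The kernel on the right integrates to one and concentrates at $a_j$ as $\eta\downarrow0$. By (13), the expectation of the left side, divided by $T$, converges to

$$\frac\eta\pi\left[\frac{\mathrm{Im}\,m/\eta-|m|^2}{|z|^2|m|^4}-\mathrm{Re}\,\frac{m'-m^2}{z^2m^4}\right],$$

where $m'=dm/dz$. Boundary continuity and Cauchy's estimate give $\eta\,m'(x+i\eta)\to0$ locally uniformly. So, as $\eta\downarrow0$, this expression tends to $\xi^2f$ uniformly on compact subsets of $\mathcal U$.

Integrate (15) against a nonnegative $\tilde\varphi\in C_c(\mathcal U)$ that strictly exceeds $\varphi$ on the support of $\varphi$. For small $\eta$, the convolution of $\tilde\varphi$ with the kernel dominates $\varphi$. Let $T\to\infty$, then $\eta\downarrow0$, then $\tilde\varphi\downarrow\varphi$. This gives

$$\limsup\frac1TE\sum_j\varphi(a_j)\omega_j^2\le\int\varphi\,\xi^2f .$$

Expand the square below, and use this bound together with (14) applied to $\varphi\xi$. We obtain

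$$\frac1TE\sum_j\varphi(a_j)\big(\omega_j-\xi(a_j)\big)^2\to0.\tag{16}$$

**Step 4: the optimal value.** Take $0\le\varphi\le1$. Since $S\preceq s_+^2\Sigma$, we have $a_j/\omega_j\le s_+^2$. Also

$$\frac{a_j}{\omega_j}-\frac{a_j}{\xi(a_j)}=\frac{a_j}{\omega_j}\cdot\frac{\xi(a_j)-\omega_j}{\xi(a_j)}.$$

Split (6) with weights $\varphi$ and $1-\varphi$. By (16) and Cauchy–Schwarz,

$$\limsup\frac{n(\Sigma)}T\le\int\varphi\,\frac{xf}{\xi}+C\int(1-\varphi)f,$$

where $C$ does not depend on $\varphi$.

Conversely, take $w=(\varphi/\xi)(S)Z_T$. Lemma 1(ii) and (14) give

$$\frac1TE[2w'Z_T-w'\Sigma w]\to\int(2\varphi-\varphi^2)\frac{xf}{\xi}.$$

Letting $\varphi$ increase to one on $\mathcal U$ yields

$$\frac{n(\Sigma)}T\to\int_0^\infty x^2|m(x)|^2f(x)\,dx .\tag{17}$$

**Step 5: the decomposition.** Put $\psi(z)=-zm(z)$. The imaginary part of (11) gives $c\int|tm/(1+tm)|^2dH\le1$. Equation (11) also gives

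$$1-\psi=c\int\frac{tm}{1+tm}\,dH(t).\tag{18}$$

Hence $|1-\psi|\le\sqrt c$ by Cauchy–Schwarz. The function $\psi$ is real on the negative axis. Along every ray with angle in $(0,\pi]$, it tends to $1$ at infinity and to $(1-c)_+$ at zero.

Integrate $\psi(e^y)^3$ around the rectangle with corners $\pm R$ and $\pm R+i\pi$. Take imaginary parts and let $R\to\infty$. Bounded convergence on the vertical sides gives

$$\int_{\mathbb R}\mathrm{Im}\big(\psi(e^y)^3\big)\,dy=-\pi\big(1-(1-c)_+^3\big).$$

For real $y$ we have $\mathrm{Im}\,\psi(e^y)=-\pi\rho(y)$. Thus

$$\mathrm{Im}(\psi^3)=3|\psi|^2\,\mathrm{Im}\,\psi-4(\mathrm{Im}\,\psi)^3=-3\pi|\psi|^2\rho+4\pi^3\rho^3 .$$

The limit in (17) is $\int|\psi|^2\rho\,dy$, so (5) follows. A Riemann sum identifies its first term with $\lim n^*/T$.

If $dH=dt/(Lt)$ on an interval, (18) shows that $\pi\rho$ equals $c/L$ times the increase of $\arg(1+tm)$ over that interval. Hence $\rho\le c/L$ and $\int\rho^3\le c^2/L^2$. ∎

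### A.5 Proof of Theorem 4

Again take $\Sigma$ diagonal and $Z=G\Sigma^{1/2}$. Assume $N\ge T$.

**Lemma 2 (Trimmed principal components).** *Let $k\le T/2$ and $l$ be nonnegative integers with $d=T-k-2l\ge1$. Let $J=\{k+l+1,\dots,T-l\}$. The rule $w=\sum_{j\in J}u_ju_j'Z_T$ satisfies*

$$n(w)\ge\frac{\big(\frac dT\sqrt{r_k}-\sqrt{T+1}\big)_+^2}{1+12k/(l+1)}.$$

**Proof.** Let $b_j=Ta_j$ and $y_j$ be the eigenvalues and unit eigenvectors of $G\Sigma G'$. Then $u_j=Z'y_j/\sqrt{b_j}$. By Lemma 1(ii),

$$E[w'Z_T]=\frac1TE\sum_{j\in J}b_j,\qquad E[w'\Sigma w]=\frac1TE\sum_{j\in J}\|\Sigma G'y_j\|^2 .$$

Split $G=(G_1,G_2)$ and $\Sigma=\mathrm{diag}(\Sigma_1,\Sigma_2)$ after coordinate $k$. Put

$$t_1=\mathrm{tr}\,\Sigma_2,\qquad t_2=\mathrm{tr}\,\Sigma_2^2,\qquad \Delta=G_2\Sigma_2G_2'-t_1I .$$

The matrix $\Delta$ is independent of $G_1$, and $E\Delta^2=(T+1)t_2I$. Let $\delta_1\ge\dots\ge\delta_T$ be its eigenvalues. Weyl's inequalities give $\delta_j\le b_j-t_1\le\delta_{j-k}$ for $j\in J$. Hence

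$$\sum_{j\in J}b_j\ge dt_1-\sqrt d\,\|\Delta\|_F,\qquad \max_{j\in J}|b_j-t_1|\le\frac{\|\Delta\|_F}{\sqrt{l+1}}.$$

The first bound yields $E[w'Z_T]\ge dt_1/T-\sqrt{(T+1)t_2}$.

The eigenvalue equation gives $\Sigma_1G_1'y_j=G_1^+\big((b_j-t_1)I-\Delta\big)y_j$. Therefore

$$\sum_{j\in J}\|\Sigma_1G_1'y_j\|^2\le\frac{2\|G_1^+\|_F^2\|\Delta\|_F^2}{l+1}+2\|G_1^+\Delta\|_F^2 .$$

The inverse Wishart mean gives $E\|G_1^+\|_F^2=k/(T-k-1)\le3k/(T+1)$. So the right side has mean at most $12kTt_2/(l+1)$. The remaining coordinates contribute at most $E\|\Sigma_2G_2'\|_F^2=Tt_2$. Thus $E[w'\Sigma w]\le t_2(1+12k/(l+1))$, and (2) gives the claim. ∎

**Lemma 3 (Upper bound).** *For every $\Sigma$,*

$$n(\Sigma)\le T+\Big(\sqrt{2T}+6+\sqrt{\tfrac{T+1}{T-1}\,r_{2T}}\Big)^2 .$$

**Proof.** Let $g_t$ be the rows of $G$, written as columns, and put $g=g_T$. For the optimal rule, $y=\Sigma^{1/2}w$ lies in the span of $\Sigma g_1,\dots,\Sigma g_T$ by Lemma 1(iii). Its objective $2y'g-\|y\|^2$ is at most the squared length of the projection of $g$ on this span.

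Let $P$ project on the span of the first $T-1$ of these vectors, and put $M=(I-P)\Sigma$. Both matrices are independent of $g$, so

$$n(\Sigma)\le T-1+E\frac{(g'Mg)^2}{\|Mg\|^2}.\tag{19}$$

Condition on $M$. Its singular values satisfy $\lambda_{i+T-1}\le s_i\le\lambda_i$, where $\lambda_j=0$ for $j>N$. Let $\Pi$ project on its leading $\min(N,2T)$ left singular vectors, and put $M_2=(I-\Pi)M$. Then

$$\frac{|g'Mg|}{\|Mg\|}\le\|\Pi g\|+\frac{|\mathrm{tr}M_2|}{\|Mg\|}+\frac{|g'M_2g-\mathrm{tr}M_2|}{\|Mg\|}.\tag{20}$$

The first term has $L^2$ norm at most $\sqrt{2T}$. If $M_2=0$, we are done. Otherwise let $A=\sum_i\min(s_i,s_{T+1})^2>0$. We have

$$A\ge\sum_{j>2T}\lambda_j^2,\qquad A\ge\|M_2\|_F^2,\qquad |\mathrm{tr}M_2|\le\sum_{j>2T}\lambda_j .$$

The weights $\min(s_i,s_{T+1})^2/A$ sum to one and are at most $1/(T+1)$. They are therefore a convex combination of uniform weights on sets of size $T+1$. Jensen's inequality and the inverse moments of $\chi^2_{T+1}$ give

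$$E\|Mg\|^{-2}\le\frac{T+1}{(T-1)A},\qquad E\|Mg\|^{-4}\le\frac{(T+1)^2}{(T-1)(T-3)A^2}.$$

So the second term of (20) has $L^2$ norm at most $\sqrt{r_{2T}(T+1)/(T-1)}$.

The numerator of the third term has $L^2$ norm at most $\sqrt2\|M_2\|_F$. By Gaussian hypercontractivity, the $L^4$ norm of a quadratic polynomial is at most three times its $L^2$ norm. For $T\ge8$, Hölder's inequality then bounds the $L^2$ norm of the third term by $3\sqrt2\,(81/35)^{1/4}<6$. Minkowski's inequality and (19) finish the proof. ∎

**Completing the proof.** Lemma 3 gives the upper bound in (a). For the lower bound, Theorem 1(a) gives $n(\Sigma)\ge(T-2)/3$. Now take $k=\lfloor T/2\rfloor$ and $l=\lfloor T/8\rfloor$ in Lemma 2. Then

$$n(\Sigma)\ge\frac1{49}\Big(\frac14\sqrt{r_k}-\sqrt{T+1}\Big)_+^2 .$$

If $r_k\ge64(T+1)$, this is at least $r_k/3136$. Otherwise $r_k=O(T)$, and the bound from Theorem 1 suffices. This proves (a).

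For (b), take $l=\lceil\sqrt{(k+1)T}\,\rceil$. Then $d/T\to1$ and $k/(l+1)\to0$. Lemma 2 gives $n(\Sigma)\ge(1-o(1))r_k$, and Lemma 3 gives $n(\Sigma)\le(1+o(1))r_{2T}$. ∎
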